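# Submodular Maximization That Forgets: Exact Unlearning with Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a small summary of a dataset honor a request to be forgotten, returning exactly the solution that would have been computed had the deleted items never existed? Deletion-robust core-sets preserve the value of a solution, but their output still depends on the deleted data. We determine, up to logarithmic factors, how many items must be retained to remove this dependence. For monotone submodular maximization with solution size $k$ and up to $d$ deletions, we give a $0.54$-approximation that runs in expected polynomial time with expected memory $O(kd\log(2kd))$. After any deletions, its output and its whole state are identical to those of a fresh run on the remaining data with the remaining deletion budget. The deletions may depend on all of the algorithm's random bits. Conversely, every constant-factor core-set that forgets, even approximately, must retain $\Omega(kd)$ items, and reproducing the classical greedy algorithm takes $\binom{k+d}{k}$. We extend the upper bound to matroids and $p$-systems, and we give one-pass and two-round distributed algorithms that forget exactly and achieve ratio $1/2-\epsilon$.

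## 1. Introduction

Submodular maximization is a standard way to select a few representative items from a large dataset. When the items belong to people, their owners may later withdraw them. Kazemi, Zadimoghaddam and Karbasi (2018), motivated by this right to be forgotten, showed that the full dataset is not needed to serve such requests. A random core-set of $O(k+d\log k/\epsilon^2)$ items contains, in expectation, a $(1/2-\epsilon)$-approximate solution after any fixed $d$ deletions.

This guarantee protects the quality of the solution, but it does less for the person who asked to be forgotten. A deleted item has already influenced which other items were kept, and that influence remains in every later answer. The guarantee also requires the requests to be independent of the algorithm's random bits, although the people most likely to object are those who see their data in a published solution.

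The usual remedy is to recompute from scratch on the remaining data, which requires keeping all of it. Reproducing the result of this recomputation without performing it is called *exact unlearning*. Greedy selection looks badly suited to it. One deletion can change every later choice, and we show that $d$ deletions can bring exponentially many different items into the solution.

In this paper we design a selection rule for which all deletion sets together bring in only $\tilde O(kd)$ items, and we show that no constant-factor rule does substantially better.

**Our contributions:** For a monotone submodular function and any number $d$ of deletions, we prove the following.

- **Centralized solution.** FORGET-CENTRALIZED forgets exactly and uses $O(kd\log(2kd))$ words in expectation. With high probability it is $0.54$-approximate for all deletion sets at once, even when its seed is public. With the same memory it achieves $0.279$ for matroids and $1/(2p+2)-\epsilon$ for $p$-systems (Theorem 1).
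- **Streaming and distributed solutions.** FORGET-STREAMING builds, in one pass, a subset $R\subseteq V$ of expected size $\mathrm{poly}(k,d)$. For every $|D|\le d$, it returns the same $(1/2-\epsilon)$-approximate solution on $R\setminus D$ as on $V\setminus D$ (Theorem 2). The set $R$ can also be built in two distributed rounds (Corollary 1).
- **Lower bound.** Every constant-factor core-set that forgets retains $\Omega(kd)$ items. This holds even with unlimited time, secret randomness, and a constant error in total variation (Theorem 3).

So preserving value costs about $k+d$ items, while forgetting costs about $kd$. Table 1 gives a comparison.

Table 1: Efficient algorithms for a cardinality constraint, with constant $\epsilon$ and failure probability. The entries "no" follow from Theorem 3.

| Algorithm | Approx. | Memory | Forgets | Setup |
|---|---|---|---|---|
| Mirzasoleiman et al. (2017) | $1/2-\epsilon$ | $\tilde O(kd)$ | not shown | Streaming |
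| Mitrović et al. (2017) | $0.149-\epsilon$ | $\tilde O(k+d)$ | no | Streaming |
| Kazemi et al. (2018) | $1/2-\epsilon$ | $\tilde O(k+d)$ | no | Centralized, streaming |
| Feldman et al. (2020) | $0.514$ | $O(kd)$ | not shown | Centralized |
| Theorem 1 | $0.54$ | $\tilde O(kd)$ | exactly | Centralized |
| Theorem 2, Corollary 1 | $1/2-\epsilon$ | $\tilde O(k^3d^2)$ | exactly | Streaming, distributed |
| Theorem 3 | any constant | $\Omega(kd)$ | approximately | Lower bound |

## 2. Related Work

Deletion-robust summaries were introduced by Mirzasoleiman et al. (2017), Mitrović et al. (2017) and Kazemi et al. (2018). Feldman et al. (2020) obtained ratio $0.514$ in polynomial time and $2/3$ in exponential time. They also proved that a one-pass $(1/2+\epsilon)$-approximation needs memory $\Omega(\epsilon n/k^3)$ on $n$ items. Dütting et al. (2022) obtained ratio $0.279$ for matroids, and Zhang et al. (2022) studied more general constraints. None of these works requires the output to be independent of the deleted items. Fully dynamic algorithms (Lattanzi et al., 2020) keep the entire dataset.

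Exact unlearning goes back to Cao and Yang (2015) and Ginart et al. (2019), and Gupta et al. (2021) studied adaptive requests. Our model is the central-memory model of Ghazi et al. (2023), with a public seed and a bound on the number of deletions. In the central model, Cherapanamjeri et al. (2025) showed that testing linear separability needs memory exponential in that bound. Our requirement on the state is a form of history independence (Naor and Teague, 2001). Jayraj et al. (2026) impose the same requirement, equality with a fresh state at the remaining budget, for a curation rule in which earlier records block later ones. We know of no earlier exact unlearning scheme for general submodular maximization with a constant ratio and $\mathrm{poly}(k,d)$ memory.

Several of our ingredients have earlier sources.

- Choosing at random among the best marginal gains is due to Buchbinder et al. (2014). Using large pools against deletions, and our treatment of thresholds, follow Kazemi et al. (2018).
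- Keeping the items that violate a partial solution is the idea behind Clarkson (1995) and Kumar et al. (2015).
- Our hash functions are random convolutional codes (Gallager, 1968).
- To pass $1/2$, we combine a greedy prefix with a random part of its continuation, following Mirrokni and Zadimoghaddam (2015) and Fu et al. (2026).

The new ingredient is a branching process that couples the greedy runs for all deletion sets inside one small family of paths.

## 3. Problem Definition

Let $U$ be a finite universe and let $f:2^U\to\mathbb R_{\ge0}$ be monotone submodular with $f(\emptyset)=0$. Write $f(y\mid S)=f(S+y)-f(S)$. For $W\subseteq U$, let $\mathrm{OPT}(W)$ be the largest value of a feasible subset of $W$. Unless stated otherwise, feasible means of size at most $k$. The initial dataset is $V\subseteq U$, with $n=|V|$, and $d\ge1$. A word holds one item or $O(\log(|U|kd))$ bits.

**Definition 1** *A forgetting scheme draws a seed independently of the data. The seed determines, for every $W\subseteq U$, a feasible solution $\mathrm{Sol}(W)\subseteq W$ and states $\Sigma_t(W)$ for the remaining budgets $t=0,\dots,d$. For every seed and every $W$, two procedures satisfy*

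$$\mathrm{DELETE}(\Sigma_t(W),x)=\Sigma_{t-1}(W-x)\quad(x\in W,\ t\ge1),\qquad \mathrm{REPORT}(\Sigma_t(W))=\mathrm{Sol}(W).$$

*They may query $f$ only on sets made of $x$ and stored items. The scheme is $(\alpha,\delta)$-accurate if, for every $f$ and $V$, with probability at least $1-\delta$,*

$$f(\mathrm{Sol}(V\setminus D))\ge\alpha\,\mathrm{OPT}(V\setminus D)\quad\text{for all } D\subseteq V \text{ with } |D|\le d.$$

We compute $\Sigma_d(V)$ and discard $V$. After $D$ is deleted, the state is $\Sigma_{d-|D|}(V\setminus D)$. It is a function of the seed, the remaining data and the number of requests. The dataset is fixed before the seed is drawn, but $D$ may depend on everything.

We use two standard facts. Put $c=1-1/\mathrm e$.

**Fact 1** (Nemhauser et al., 1978). *Let $Y\subseteq B$. Starting from a set $Z$, make at least $|Y|$ greedy additions from $B$, or exhaust $B$. The result has value at least $(1-c)f(Z)+cf(Z\cup Y)$.*

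**Fact 2** (Feige et al., 2011). *Let $h$ be monotone submodular. If a random set $Z\subseteq Q$ contains each element with probability at least $\lambda$, then $\mathbb E[h(Z)]\ge(1-\lambda)h(\emptyset)+\lambda h(Q)$. No independence is required.*

## 4. Forgetting with Small Memory

A summary must contain every item that can appear in a solution after $d$ deletions. For the greedy algorithm there are too many.

**Example 1** *Let the $n$ items be the non-root nodes of a complete $(d+1)$-ary tree of depth $k$. Let $f(S)$ be $|S|$ minus $1/(2n)$ times the number of pairs in $S$ in which neither node is an ancestor of the other. This function is monotone submodular. If ties are broken in breadth-first order, GREEDY walks down the tree and always takes the leftmost surviving child. Deleting $j_i$ children at step $i$, with $\sum_i j_i\le d$, steers it to any of $\binom{k+d}{k}$ leaves.*

The cause of this growth is that every deleted choice is replaced by a new one. We will not replace choices. Instead, a partial solution is extended by each of its $L$ best items that passes a hash test of probability $1/L$. It may have no extension, or several. A deletion destroys the branches that use the deleted item, and we start enough branches that some always remain.

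New branches appear only when an item moves into the top $L$, and such an item was already in the top $L+d$. Hence the process of width $L+d$ on $V$ contains the process of width $L$ on every $V\setminus D$. The wider process grows by a factor $1+d/L$ per step, so for $L=\Theta(kd)$ it is only a constant factor larger.

### 4.1 Branching Paths

A *preference rule* assigns to each $S\subseteq U$ a set of *candidates* $C(S)\subseteq U\setminus S$ and a strict order on them. Neither depends on the dataset. Fix a length $K$ and $\delta_0\in(0,1)$. Choose powers of two $M$ and $L$, and integers $u$ and $T$, with

$$K\le M<2K,\qquad 64Kd\le L<128Kd,\qquad u=\lceil 9\ln(100Kd/\delta_0)\rceil,\qquad T=8du.$$

A *sequence* of depth $i\le K$ is $\sigma=(a_0,a_1,\dots,a_i)$. Here $a_0\in[M]$ is a label, and each later entry is an item or one of the *blanks* $\bot_1,\dots,\bot_{L+d}$. A *path* is a sequence of depth $K$.

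If $S$ is the set of items in $\sigma$, the *list* of $\sigma$ in $W$ consists of $W\cap C(S)$ in order, followed by all the blanks. The *rank* of step $l$ is the position of $a_l$ in the list of $(a_0,\dots,a_{l-1})$. We say that $\sigma$ has *width $w$ in $W$* if all its ranks exist and are at most $w$. For $w\le L+d$, exactly $Mw^i$ sequences of depth $i$ have width $w$.

A deletion moves each remaining list entry forward by at most one position. This gives two properties.

- **(P1)** If $\sigma$ has width $w$ in $W$ and avoids $D$, then it has width $w$ in $W\setminus D$.
- **(P2)** If $\sigma$ has width $w-1$ in $W-x$, then it has width $w$ in $W$.

Identify labels, items and blanks with distinct elements of a finite field $\mathbb F$ of characteristic two and size at least $LM$. Fix sets $F_i\subseteq\mathbb F$ of density $1/L$ for $i<K$, and a set $F_K$ of density $1/(LM)$. The seed consists of $T$ independent *trials*. Each trial has independent uniform elements $\xi_0,\dots,\xi_K,\zeta_1,\dots,\zeta_K\in\mathbb F$. A sequence *passes* the trial if

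$$\varphi_i(\sigma):=\zeta_i+\sum_{l=0}^{i}\xi_{i-l}\,a_l\in F_i\qquad\text{for all } 1\le i\le\mathrm{depth}(\sigma).$$

The last test is stricter so that few complete paths need to be stored.

A sequence is *live* for $(W,w)$ if it has width $w$ in $W$ and passes a trial. It is counted once for each trial that it passes. Let $\mathcal P_w(W)$ be the family of live paths. Prefixes of live sequences are live, so depth-first search finds them all.

**Lemma 1** *Fix $W$ and $w\le L+d$. Then $\mathbb E|\mathcal P_w(W)|\le2T$, and the expected number of live sequences of depth less than $K$ is at most $2KMT$.*

**Proof** The elements $\zeta_i$ make the values $\varphi_i(\sigma)$ independent and uniform. So a sequence of depth $i<K$ passes a trial with probability $L^{-i}$, and a path passes with probability $\gamma=1/(ML^K)$. Multiply by $Mw^i$ and use $(w/L)^K\le \mathrm e^{1/64}<2$. ∎

**Lemma 2** *With probability at least $1-\delta_0$, we have $|\mathcal P_L(V\setminus D)|\ge du$ for all $|D|\le d$.*

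**Proof** Let $Z$ be the number of paths of width $L$ in $V$ that pass one trial. Then $\mathbb E Z=1$.

Take two paths $\pi,\pi'$ that first differ at position $s$. For $i<s$ their hash values agree. For $i\ge\max(s,1)$,

$$\varphi_i(\pi)-\varphi_i(\pi')=\xi_{i-s}(a_s-a'_s)+(\text{terms in }\xi_0,\dots,\xi_{i-s-1}).$$

These differences are therefore independent and uniform. They are also independent of $(\varphi_i(\pi))_i$, which is uniform for every value of $\xi$. Condition on $\pi$ passing.

- For each $s\ge1$, there are fewer than $L^{K-s+1}$ choices of $\pi'$, and each passes with probability $L^{-(K-s+1)}/M$.
- For $s=0$, there are fewer than $ML^K$ choices, and each passes with probability $\gamma$.

Hence $\mathbb E Z^2\le1+K/M+1\le3$, and $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/3$. By Hoeffding's inequality, at least $T/4=2du$ trials have a live path, except with probability $\mathrm e^{-T/72}\le\delta_0/2$.

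Say that a trial *uses* $y$ if one of its live paths for $(V,L)$ contains $y$, and let $q_y$ be the probability of this. At most $KML^{K-1}$ paths of width $L$ contain $y$, so $q_y\le K/L\le1/(64d)$. Also $\sum_yq_y\le K\,\mathbb EZ=K$. Since $8\mathrm e\,d\,q_y\le 1/2$, the probability that some item is used by $u$ or more trials is at most

$$\sum_y\binom Tu q_y^u\le\sum_y(8\mathrm e\,d\,q_y)^u\le8\mathrm e\,dK\,2^{1-u}\le\delta_0/2.$$

If neither bad event occurs, every $D$ with $|D|\le d$ leaves at least $2du-du$ trials with a live path that avoids $D$. By (P1), these paths belong to $\mathcal P_L(V\setminus D)$. ∎

### 4.2 Centralized Algorithm

We treat two kinds of constraint.

- For a cardinality constraint, set $K=2k$ and $C(S)=U\setminus S$.
- For a $p$-system $\mathcal I$ whose sets have at most $k$ items, set $K=k$ and $C(S)=\{y\notin S:S+y\in\mathcal I\}$. A $p$-system, for an integer $p$, is a down-closed family in which the maximal independent subsets of any set differ in size by a factor of at most $p$. Matroids have $p=1$.

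Candidates are ordered by decreasing $f(y\mid S)$, with ties broken by a fixed order on $U$. We take $\delta_0=\delta$.

A path may skip items much better than those it takes, so we also keep a reserve. For a path $\pi$, let $S_i$ be the set of items in its first $i$ steps, and let $g_i=f(S_i)-f(S_{i-1})$. An item $y$ *violates* $\pi$ if, for some $i\in[K]$,

$$y\in C(S_{i-1})\quad\text{and}\quad f(y\mid S_{i-1})>(1+\epsilon)g_i+\epsilon g_1/K. \tag{1}$$

This condition depends only on $y$ and $\pi$. The *reserve* $B_w(W)$ is the set of items of $W$ that violate at least $\epsilon du$ members of $\mathcal P_w(W)$.

---
**Algorithm 1:** FORGET-CENTRALIZED

**State** $\Sigma_t(W)$: the budget $t$, the paths $\mathcal P_{L+t}(W)$ with all their ranks, and the reserve $B_{L+t}(W)$, in sorted order.

**TRIM**$(w)$: Drop every path with a rank above $w$. Then drop every reserve item that violates fewer than $\epsilon du$ of the remaining paths.

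**DELETE**$(x)$:
1. Remove $x$ from the reserve, and drop the paths that contain $x$.
2. For each other path and each step $i$, decrease the rank by one if $x\in C(S_{i-1})$ and $x$ precedes $a_i$ in the list.
3. Set $t\leftarrow t-1$ and call TRIM$(L+t)$.

**REPORT**:
1. Apply TRIM$(L)$ to a copy of the state, obtaining paths $\mathcal P$ and a reserve $B$.
2. *Cardinality.* For each path, consider each set $Z$ of at most $k$ items formed by a prefix and one further interval of steps. Extend $Z$ greedily from $B$ to at most $k$ items. Return the best result, or $\emptyset$ if there is none.
3. *$p$-system.* Run a deterministic $\beta$-approximation algorithm on $B$. Return the best of its output and the sets $S_K$ of the paths.
---

**Theorem 1** *For $\epsilon,\delta\in(0,1/4]$, FORGET-CENTRALIZED has the following properties.*

- *It is a forgetting scheme.*
- *It is $(0.5416-2\epsilon,\delta)$-accurate for a cardinality constraint, and $\big(\frac{1-3\epsilon}{p+1+1/\beta},\delta\big)$-accurate for a $p$-system.*
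- *The initial state and the seed occupy $O\big(kd\,(\log\frac{kd}{\delta}+\epsilon^{-2}\log\frac k\epsilon)\big)$ words in expectation. The state never grows.*
- *The initial state is built in expected polynomial time, with $O(nk^2d\log\frac{kd}\delta)$ expected queries. DELETE and REPORT take time polynomial in the size of the state, apart from the call to the $\beta$-approximation.*

GREEDY has $\beta=1/(p+1)$ on $p$-systems (Fisher et al., 1978; Calinescu et al., 2011). On matroids, $\beta=1-1/\mathrm e-\epsilon$ is achievable deterministically in polynomial time for fixed $\epsilon$ (Buchbinder and Feldman, 2024). These values give the ratios stated in Section 1.

**Proof** We first check that the scheme forgets. Let $w=L+t$. By (P2),

$$\mathcal P_{w-1}(W-x)\subseteq\mathcal P_w(W),\qquad\text{and hence}\qquad B_{w-1}(W-x)\subseteq B_w(W)-x.$$

So everything in $\Sigma_{t-1}(W-x)$ is already stored. Step 2 of DELETE computes the exact ranks in $W-x$, and TRIM then applies the defining conditions of the two families. The result is $\Sigma_{t-1}(W-x)$. In the same way, REPORT obtains $\mathcal P=\mathcal P_L(W)$ and $B=B_L(W)$ for every $t$. Its output therefore depends only on $W$ and the seed, and we call it $\mathrm{Sol}(W)$.

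Next we bound the reserve. A path can skip nearly $w$ items at each of its $K$ steps, but far fewer than $Kw$ items violate it.

**Lemma 3** *Let $J=\lceil\log_{1+\epsilon}(K/\epsilon)\rceil$. A path of width $w$ in $W$ is violated by at most $(J+1)w$ items of $W$.*

**Proof** For $0\le j\le J$, let $\theta_j=g_1(1+\epsilon)^{-j}$, and let $i_j$ be the first step with gain at most $\theta_j$, if there is one.

Suppose $y$ satisfies (1) at step $i$. Take the largest $j\le J$ with $\min(g_i,g_1)\le\theta_j$. Then $i_j$ exists and $i_j\le i$. If $j<J$ then $\theta_j\le(1+\epsilon)g_i$, and if $j=J$ then $\theta_j\le\epsilon g_1/K$. By submodularity and (1),

$$f(y\mid S_{i_j-1})\ge f(y\mid S_{i-1})>\theta_j\ge g_{i_j}.$$

Also $y\in C(S_{i-1})\subseteq C(S_{i_j-1})$. So $y$ precedes $a_{i_j}$ in the list at step $i_j$. For each $j$, fewer than $w$ items of $W$ do so. ∎

By Lemmas 1 and 3,

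$$\mathbb E|B_{L+d}(V)|\le\frac{2T(J+1)(L+d)}{\epsilon du}=O\big(kd\,\epsilon^{-2}\log(k/\epsilon)\big).$$

The paths and the seed take $O(KT)$ words in expectation. The search computes one list, with $O(n)$ queries, for each of $O(KMT)$ expected sequences. Finding the reserve takes $O(nKT)$ further expected queries. This proves the last two claims.

It remains to prove accuracy. Assume the event of Lemma 2, fix any $W=V\setminus D$ with $|D|\le d$, and write $\mathrm{OPT}=\mathrm{OPT}(W)$. Let $O$ be an optimal solution in $W$, and let $Y=O\cap B$.

**Lemma 4** *There are a path $\pi\in\mathcal P$ and a set $X\subseteq O\setminus B$ such that no item of $X$ violates $\pi$ and $f(X\cup Y)\ge(1-\epsilon)\mathrm{OPT}$.*

**Proof** Choose $\pi$ uniformly from $\mathcal P$, and let $X$ consist of the items of $O\setminus B$ that do not violate it. Since $|\mathcal P|\ge du$, each item of $O$ lies in $X\cup Y$ with probability at least $1-\epsilon$. Apply Fact 2. ∎

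Fix this $\pi$ and $X$, and note that $g_1\le\mathrm{OPT}$.

**Lemma 5** *For a cardinality constraint, $f(\mathrm{Sol}(W))\ge0.5416\,v$, where $v=(1-3\epsilon)\mathrm{OPT}$.*

**Proof** Let $b=k-|Y|\ge|X|$, and define the monotone submodular function

$$h(Z)=(1-c)f(Z)+cf(Z\cup Y).$$

By Fact 1, the greedy extension of a set $Z$ with $|Z|\le b$ has value at least $h(Z)$. If $b=0$, then $Y=O$ and $Z=\emptyset$ suffices. Assume $b\ge1$.

No item of $X$ violates $\pi$. So for $0\le i<2b$,

$$(1-\epsilon)\mathrm{OPT}\le f(S_i\cup Y)+\sum_{y\in X\setminus S_i}f(y\mid S_i)\le f(S_i\cup Y)+(1+\epsilon)b\,g_{i+1}+\epsilon\,\mathrm{OPT}.$$

Hence $f(S_i\cup Y)\ge v-b\,g_{i+1}$.

Let $G$ and $H$ be the piecewise linear functions on $[0,2]$ with $G(i/b)=f(S_i)$ and $H(i/b)=h(S_i)$. On the interval $(i/b,(i+1)/b)$ we have $G'=b\,g_{i+1}$, and the interpolation of the values $f(S_j\cup Y)$ is at least $f(S_i\cup Y)$. With $\kappa=(1-c)/c$, we get almost everywhere

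$$H\ge c\,(v+\kappa G-G').$$

Multiply by $\kappa\mathrm e^{-\kappa s}$ and integrate. Put $z=\mathrm e^{-2\kappa}=0.3122\ldots$, and use $G(0)=0$ and $H(2)\ge G(2)$. This gives

$$\int_0^2\kappa \mathrm e^{-\kappa s}H(s)\,ds+(1-c)z\,H(2)\ge c(1-z)\,v. \tag{2}$$

The left side integrates $H$ against a measure of mass $1-cz>0.80$ and first moment $(1-z)/\kappa-2cz<0.79$. After normalization, this measure has mean below $1$. The upper concave envelope $\hat H$ of $H$ is nondecreasing, so Jensen's inequality and (2) give

$$\hat H(1)\ge\frac{c(1-z)}{1-cz}\,v\ge0.5416\,v.$$

There are integers $0\le i\le b\le j\le 2b$ with $i<j$ such that $\hat H(1)=(1-\lambda)h(S_i)+\lambda h(S_j)$, where $\lambda=(b-i)/(j-i)$. Arrange steps $i+1,\dots,j$ in a cycle. Let $Z$ be $S_i$ together with the items in a uniformly random arc of $b-i$ steps. Each step lies in the arc with probability $\lambda$, so Fact 2 gives $\mathbb E[h(Z)]\ge\hat H(1)$. Every such $Z$ has at most $b$ items and is formed by a prefix and one interval. Hence REPORT tries it. ∎

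**Lemma 6** *For a $p$-system, $f(\mathrm{Sol}(W))\ge(1-3\epsilon)\mathrm{OPT}/(p+1+1/\beta)$.*

**Proof** The sets $X_i=X\setminus C(S_i)$ increase with $i$. The set $S_i$ is a maximal independent subset of $S_i\cup X_i$, and $X_i$ is independent. Hence $|X_i|\le pi$.

Order $X$ so that every $X_i$ is an initial segment. The $j$-th item is then a candidate at step $\lceil j/p\rceil$, and (1) fails there. Each step is charged at most $p$ times, so

$$\sum_{y\in X}f(y\mid S_K)\le(1+\epsilon)p\,f(S_K)+\epsilon\,\mathrm{OPT}.$$

With Lemma 4, this gives $(1-2\epsilon)\mathrm{OPT}\le f(Y)+(1+(1+\epsilon)p)f(S_K)$. The output has value at least $f(S_K)$ and at least $\beta f(Y)$, and the claim follows. ∎

Lemmas 5 and 6 hold for all $D$ on the single event of Lemma 2. This completes the proof of Theorem 1. ∎

### 4.3 Streaming Algorithm

Algorithm 1 reads the data several times, and it evaluates $f$ on an item when that item is deleted. For a cardinality constraint, we now remove both requirements at the cost of a larger polynomial. The state will be just a subsequence of the data.

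Set $K=k$. For each threshold $\tau=(1+\epsilon)^j$ with $j\in\mathbb Z$, use the preference rule with candidates $C_\tau(S)=\{y:f(y\mid S)\ge\tau\}$, ordered by arrival. Only the relative order of items is used, and all thresholds share one seed. Let $R_{\tau,w}(W)$ be the set of items that appear among the first $w$ list entries of some sequence of depth less than $k$ that is live for $(W,w)$.

Let $\mathrm{Top}_t(W)$ consist of the $t+1$ items of largest singleton value, with ties broken by a fixed order on $U$. Let $\Delta_t(W)$ be the $(t+1)$-th largest singleton value. If $|W|\le t$, take $\mathrm{Top}_t(W)=W$ and $\Delta_t(W)=0$. Define

$$\Theta_t(W)=\Big\{\tau:\frac{\Delta_t(W)}{2(1+\epsilon)k}\le\tau\le\Delta_t(W)\Big\},\qquad R_t(W)=\mathrm{Top}_t(W)\cup\bigcup_{\tau\in\Theta_t(W)}R_{\tau,L+t}(W).$$

For $\tau>\Delta_t(W)$, every candidate in $W$ lies in $\mathrm{Top}_t(W)$. Therefore

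$$R_{\tau,L+t}(W)\subseteq R_t(W)\quad\text{for all }\tau\ge\Delta_t(W)/(2(1+\epsilon)k). \tag{3}$$

We have $|\Theta_t(W)|\le N:=2+\lceil\log_{1+\epsilon}(2k)\rceil$. We take $\delta_0=\delta/((d+1)N)$.

---
**Algorithm 2:** FORGET-STREAMING

**State:** the budget $t$ and the set $R=R_t(W)$, in arrival order. Initially $t=d$ and $R=\emptyset$.

**INSERT**$(y)$: Set $R\leftarrow R_t(R+y)$.

**DELETE**$(x)$: Set $R\leftarrow R_{t-1}(R-x)$ and $t\leftarrow t-1$.

**REPORT**: For each $\tau\in\Theta_0(R)$, take each prefix of each path that is live for $(R,L)$. Extend its set of items greedily from $R_0(R)$ to at most $k$ items. Return the best result, or $\emptyset$ if there is none.

---

Let $\mathrm{Sol}(W)$ be the result of REPORT with $W$ in place of $R$.

**Theorem 2** *For $\epsilon,\delta\in(0,1/4]$, FORGET-STREAMING has the following properties.*

- *It is a forgetting scheme that makes one pass, and DELETE never evaluates $f$ on the deleted item. For every seed and every $|D|\le d$,*
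$$\mathrm{Sol}(R_d(V)\setminus D)=\mathrm{Sol}(V\setminus D).$$
- *It is $(1/2-\epsilon,\delta)$-accurate.*
- *After each arrival, the expected number of stored items is $O\big(k^3d^2\,\frac{\log(2k)}{\epsilon}\log\frac{kd}{\epsilon\delta}\big)$. Deletions only shrink the state. Each operation takes expected time polynomial in $k$, $d$, $1/\epsilon$ and $\log(1/\delta)$.*

By the lower bound of Feldman et al. (2020) quoted in Section 2, the ratio $1/2$ is optimal in one pass.

**Proof** Given a set $X$ and a width $w$, call a sequence of depth less than $k$ *short in $X$* if it has fewer than $w$ candidates in $X$.

**Lemma 7** *The following hold for every seed.*

*(a) If $R_t(W)\subseteq W'\subseteq W$, then $\Theta_t(W')=\Theta_t(W)$ and $R_t(W')=R_t(W)$. For these thresholds, $(W',L+t)$ and $(W,L+t)$ have the same live sequences.*

*(b) $R_{t-1}(W-x)\subseteq R_t(W)-x$, and $R_0(W)\subseteq R_t(W)$.*

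*(c) Let $X$ be an initial segment of $W$ in arrival order. Then $R_{\tau,w}(W)\cap X\subseteq R_{\tau,w}(X)$. Every item of $R_{\tau,w}(W)\setminus X$ is a candidate of a sequence that is live for $(X,w)$ and short in $X$.*

**Proof** (a) The two sets have the same top items, and hence the same thresholds. For a live sequence of depth less than $k$, all items among the first $L+t$ entries of its list in $W$ belong to $W'$. So these entries are unchanged in $W'$. Induct on the depth.

(b) We have $\mathrm{Top}_{t-1}(W-x)\subseteq\mathrm{Top}_t(W)$ and $\Delta_{t-1}(W-x)\ge\Delta_t(W)$. By (P2), and because list entries move by at most one position, $R_{\tau,w-1}(W-x)\subseteq R_{\tau,w}(W)$. Now apply (3). The second inclusion follows in the same way from $\Delta_0(W)\ge\Delta_t(W)$ and $R_{\tau,L}(W)\subseteq R_{\tau,L+t}(W)$.

(c) Let $\sigma$ be live for $(W,w)$, with depth less than $k$. A sequence that is not short in $X$ has the same first $w$ list entries in $X$ and in $W$. So if no prefix of $\sigma$, including $\sigma$ itself, is short, then $\sigma$ is live for $(X,w)$ and its first $w$ entries lie in $R_{\tau,w}(X)$.

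Otherwise, the first short prefix $\sigma'$ is live for $(X,w)$, and all its candidates in $X$ lie in $R_{\tau,w}(X)$. By submodularity, every candidate of $\sigma$ is a candidate of $\sigma'$. ∎

Suppose $y$ arrives after all items of $W$. Then $\mathrm{Top}_t(W+y)\subseteq\mathrm{Top}_t(W)+y$ and $\Delta_t(W+y)\ge\Delta_t(W)$. So (c) and (3) give $R_t(W+y)\subseteq R_t(W)+y$. By (a), INSERT computes $R_t(W+y)$.

By (b) and (a), DELETE computes $R_{t-1}(W-x)$. Part (a) with $t=0$ shows that $\mathrm{Sol}(W')=\mathrm{Sol}(W)$ whenever $R_0(W)\subseteq W'\subseteq W$. By (b), this applies to $W'=R_t(W)$. By repeated use of (b), it also applies to $W=V\setminus D$ and $W'=R_d(V)\setminus D$. This proves the first claim.

For accuracy, note that $\Delta_0(V\setminus D)$ takes at most $d+1$ positive values as $D$ varies. So at most $(d+1)N$ thresholds occur in the sets $\Theta_0(V\setminus D)$. With probability at least $1-\delta$, the event of Lemma 2 holds for all of them.

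Fix $W=V\setminus D$ with $\mathrm{OPT}=\mathrm{OPT}(W)>0$. Since $\Delta_0(W)\le\mathrm{OPT}\le k\Delta_0(W)$, some $\tau\in\Theta_0(W)$ satisfies $\tau\le\mathrm{OPT}/(2k)<(1+\epsilon)\tau$. Take a path that is live for $(W,L)$ at this threshold. Let $S$ be the set of its items before the first blank, so that $f(S)\ge\tau|S|$.

If the path has no blank, then $f(S)\ge k\tau$. Otherwise a blank has rank at most $L$, so $W\cap C_\tau(S)\subseteq R_0(W)$. The greedy extension of $S$ then gains at least $\tau$ per step for as long as any item of $W$ has marginal gain at least $\tau$. It either reaches $k$ items and value at least $k\tau$, or reaches a set with all marginal gains below $\tau$ and thus value at least $\mathrm{OPT}-k\tau\ge k\tau$. In every case the value is at least $k\tau\ge(1/2-\epsilon)\mathrm{OPT}$.

Finally, Lemma 1 gives $\mathbb E|R_d(W)|\le d+1+2kMTN(L+d)$ for each initial segment $W$ of the stream. The time of an operation is at most the number of stored items times the number of live sequences explored, up to a polynomial factor. After deletions, (P2) shows that all explored sequences are live for $(V,L+d)$ at one of $(d+1)N$ fixed thresholds. The pair count in Lemma 2 applies at every depth, and at width $L+d$ it changes by a factor of at most $4$. So both numbers have polynomial second moments, and Cauchy–Schwarz bounds their expected product. ∎

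### 4.4 Distributed Algorithm

Suppose $V$ is split arbitrarily among $m$ machines. Give each item an independent uniform timestamp in $[0,1]$, as part of the public randomness, and use the timestamps as the arrival order.

**Corollary 1** *A coordinator can compute the state $R_d(V)$ of Theorem 2 in two rounds. In expectation it receives $m(d+1)+\sqrt n\cdot\mathrm{poly}(k,d,1/\epsilon,\log(n/\delta))$ items.*

**Proof** Let $w=L+d$, and let $X$ be the set of items with timestamp at most $n^{-1/2}$. In the first round, each machine sends its part of $X$ and its top $d+1$ items. The coordinator broadcasts $X$ and $\Theta_d(V)$. In the second round, for each $\tau\in\Theta_d(V)$, the machines send all candidates of the sequences that are live for $(X,w)$ and short in $X$. By Lemma 7(c), the coordinator now holds a superset of $R_d(V)$. By Lemma 7(a), it can compute $R_d(V)$.

There are at most $N(n+1)^k$ relevant sets $V\cap C_\tau(S)$, and they do not depend on the timestamps. Let $\mu=2w+8\ln(N(n+1)^{k+1})$. By a Chernoff bound, such a set with at least $\mu\sqrt n$ items has fewer than $w$ items in $X$ with probability at most $\mathrm e^{-\mu/8}$. So, except with probability $1/n$, every short sequence has fewer than $\mu\sqrt n$ candidates in $V$. By Lemma 1, the second round sends at most $2kMTN\mu\sqrt n+1$ items in expectation. ∎

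## 5. Lower Bound

We now show that the product $kd$ is necessary under much weaker requirements than Definition 1. As in Kazemi et al. (2018), a *core-set scheme* retains a random set $R\subseteq V$ and, given $D$, outputs a subset of $R\setminus D$. We allow it unlimited time, secret randomness and unlimited side information. It *forgets with error $\eta$* relative to a randomized algorithm $\mathcal A$ if, for every fixed $V$ and $|D|\le d$, its output is within total variation distance $\eta$ of $\mathcal A(V\setminus D)$.

A robust core-set can abandon the small part of the data on which the deletions concentrate. A scheme that forgets cannot do this, because a fresh run does not know which part was attacked.

**Theorem 3** *For all $k,d\ge1$ there is a coverage function with the following property. Suppose $\mathcal A$ is $\alpha$-approximate in expectation on every dataset, with $\alpha>0$, and a core-set scheme forgets with error $\eta<\alpha/2$ relative to $\mathcal A$. Then on some dataset,*

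$$\mathbb E|R|\ge\frac\alpha2\Big(\frac\alpha2-\eta\Big)k(d+1).$$

**Proof** Let $U$ consist of $k$ groups of $d+1$ items, and let $f(S)$ be the number of groups that $S$ meets. Put $r=\lceil\alpha k/2\rceil$.

Form $V$ by taking $r$ uniformly random groups in full, and one uniformly random item from each other group. Choose $x$ uniformly among the $r(d+1)$ items of the full groups. Let $D$ consist of the other $d$ items in the group of $x$, and let $W=V\setminus D$.

The set $W$ has $r-1$ full groups and $k-r+1$ items that are alone in their groups. The pairs $(V,x)$ are equally likely, and they correspond bijectively to the pairs $(W,x)$ in which $x$ is a lone item of $W$. So, given $W$, the item $x$ is uniform among the lone items.

Since $\mathrm{OPT}(W)=k$, the set $\mathcal A(W)$ contains in expectation at least $\alpha k-(r-1)\ge\alpha k/2$ lone items. Hence $\Pr[x\in\mathcal A(W)]\ge\alpha/2$. The scheme therefore outputs $x$ with probability at least $\alpha/2-\eta$, and it can do so only if $x\in R$. Given $V$, the set $R$ is independent of $x$. Thus

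$$\frac\alpha2-\eta\le\Pr[x\in R]\le\frac{\mathbb E|R|}{r(d+1)}.$$

Some fixed $V$ attains at least the average value of $\mathbb E|R|$. ∎

FORGET-CENTRALIZED is a core-set scheme with $\eta=0$ and $\mathcal A=\mathrm{Sol}$. For constant $\epsilon$ and $\delta$, the number of items it retains is therefore optimal within a factor $O(\log(2kd))$. The theorem also shows that no constant-factor core-set of size $\tilde O(k+d)$ can forget when $k$ and $d$ grow together, whatever procedure extracts its solutions.

## 6. Conclusion

We showed that submodular maximization can forget deleted data exactly, from a summary whose size does not depend on the size of the dataset, and against an adversary who knows the seed. The number of items that must be retained is $\tilde\Theta(kd)$. The construction of Section 4.1 does not use submodularity, and it applies to any procedure that repeatedly chooses from a ranked list.

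Several questions remain open. We do not claim that $0.54$ is the best ratio, and our streaming memory does not match the lower bound. The lower bound counts retained items, so it does not cover coded storage from which items are reconstructed. Finally, we do not know whether a deterministic scheme can forget with $\mathrm{poly}(k,d)$ memory.
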